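# The preview needed to stabilize large isotropic LTV systems over uncertain channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far ahead a controller must know a linear time varying plant in order to stabilize it in mean square over a channel with a random gain. We answer this for plants of large dimension $N$ with a fixed number of inputs, whose system matrices are independent, identically distributed, rotation invariant and of bounded total distortion. When the known Lyapunov exponent limitation holds with a fixed margin, the least preview equals an explicit sum over the Lyapunov spectrum, up to an error $N^{1/2+\eta}$ for any fixed $\eta>0$. With more preview, a linear state feedback stabilizes almost every plant. With less, the second moment grows exponentially under every controller, linear or not. In the large $N$ limit, the preview per state dimension diverges as the margin vanishes. The divergence is logarithmic if the rescaled exponents stay positive, and follows an inverse square root if they take both signs. Examples are solved in closed form.

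## I. Introduction

An unreliable link between controller and actuator limits the instability that feedback can overcome. For time invariant plants this limit depends on the channel statistics and the unstable eigenvalues. A linear time varying (LTV) plant brings in a second resource, namely advance knowledge of its coefficients. This paper studies how the two resources trade against each other.

Limitations caused by random gains go back to the uncertainty threshold principle [2]. They were developed for fading and erasure channels in [3], [4]. Diwadkar and Vaidya [1] extended them to LTV plants with $N$ states and $M$ inputs. Let the channel gain have mean $\mu$ and variance $\sigma^2$, let $\Lambda_1\ge\dots\ge\Lambda_N$ be the open-loop Lyapunov exponents, and put

$$
\varepsilon=\frac{\sigma^2}{\mu^2+\sigma^2},\qquad \rho_k=\varepsilon\exp\Big(\frac2M\sum_{i=1}^k\Lambda_i\Big),\quad 0\le k\le N. \tag{1}
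$$

Their necessary condition for mean square exponential stabilization is $\max_k\rho_k<1$, and their single input simulations suggest that it is nearly sufficient. For $M=N$ their gain uses only the current coefficients. For $M<N$ it comes from a backward Riccati equation, and so depends on the entire future of the plant.

Limited knowledge of the future has been studied in other settings. Markov jump systems [5] and switched systems with a finite look-ahead [6] lead to matrix inequalities indexed by modes or paths of modes. The closest work is that of Hariyoshi, Ranade and Sahai, who considered randomly rotated systems with random actuation directions [7], and advance knowledge of those directions [8]. Arya, Chiu and Ranade [9] treated a fixed symmetric system matrix without look-ahead, and named look-ahead as a direction for further work. We know of no earlier formula relating preview, channel uncertainty and the Lyapunov spectrum.

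We obtain such a formula for large isotropic random plants (Assumption 1). Define

$$
k^*=\min\Big\{k\ge0:\ \rho_k+\frac2M(N-k)\Lambda_{k+1}\le1\Big\},\qquad
L^*=\frac1M\sum_{k=0}^{k^*-1}\frac1{1-\rho_k}. \tag{2}
$$

The paper makes two contributions. First, if $M$ and the channel are fixed and $\max_k\rho_k$ stays below one by a fixed margin, then the least stabilizing preview is within $N^{1/2+\eta}$ of $L^*$ for large $N$ (Theorem 11). The condition of [1] is thus asymptotically sufficient for these plants, provided that the controller sees far enough. Second, we find how the limiting preview diverges as the channel approaches the limit of [1] (Theorem 13).

The controller is the gain of [1] evaluated on a receding horizon Gramian, in the spirit of [10]. Its analysis follows a resolvent along a characteristic curve. This idea comes from free probability and random matrix theory [11], [12]. The resolvent estimates that we need are proved here.

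Section II gives the model and the assumptions. Section III proves the results. Section IV contains examples, and Section V concludes.

## II. Preliminaries

Consider the system

$$
x(t+1)=A(t)x(t)+\gamma(t)Bu(t),\qquad x(t)\in\mathbb R^N,\quad u(t)\in\mathbb R^M, \tag{3}
$$

where $B'B=I_M$. The gains $\gamma(t)$ are independent and identically distributed (i.i.d.), and independent of the plant. They have mean $\mu\ne0$ and variance $0<\sigma^2<\infty$, so $0<\varepsilon<1$. For an erasure channel, $\varepsilon$ is the erasure probability.

**Assumption 1.** The matrices $A(t)$ are i.i.d. copies of an invertible random matrix $A$. For all orthogonal $U$ and $V$, the matrix $UAV$ has the same law as $A$. Almost surely, the singular values $a_i$ of $A$ satisfy

$$
\sum_i(\log a_i)^2\le D,\qquad \Big|\sum_i\log a_i\Big|\le D,
$$

where $D$ does not depend on $N$.

**Remark 2.** With $M$ and the channel fixed, the condition $\max_k\rho_k<1$ forces the sum of the positive exponents to stay bounded as $N$ grows. Assumption 1 puts the plant on this scale. It allows a few singular values far from one, as well as many at distance $N^{-1/2}$ from one. A known full rank sequence $B(t)$ reduces to (3) by a change of input and an orthogonal change of state coordinates.

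**Definition 3 (Preview).** A controller has *preview* $L$ if $u(t)$ is a measurable function of $x(0)$, $\gamma(0),\dots,\gamma(t-1)$ and $A(0),\dots,A(t+L)$. Let $E_\gamma$ denote expectation over the channel with the plant held fixed. The controller is *stabilizing* if, for almost every plant, there are $K<\infty$ and $\beta<1$ such that

$$
E_\gamma\|x(t)\|^2\le K\beta^t\|x(0)\|^2\quad\text{for all }t\text{ and }x(0).
$$

The least preview of a stabilizing controller is denoted by $L_{\min}$.

This is the stability notion of [1], applied to each realization of the plant.

**Definition 4 (Lyapunov exponents).** The exponents are defined by the almost sure limits

$$
\Lambda_1+\dots+\Lambda_k=\lim_{t\to\infty}\frac1t\log\big\|(A(t-1)\cdots A(0))^{\wedge k}\big\|.
$$

Let $\Pi_k$ project onto the first $k$ coordinates. For i.i.d. matrices such that the law of $A'A$ is invariant under orthogonal conjugation, Newman's formula [13] states that

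$$
2(\Lambda_1+\dots+\Lambda_k)=E\log\det\big(I+\Pi_k(A'A-I)\big). \tag{4}
$$

We will compare (4) with the function

$$
S(\kappa)=\frac1M E\log\det\big(I+\kappa(A'A-I)\big),\qquad 0\le\kappa\le1. \tag{5}
$$

Assumption 1 bounds $a_i^{\pm1}$, $\sum_i(a_i^{\pm2}-1)^2$ and $|\sum_i(a_i^{\pm2}-1)|$ in terms of $D$. Hence $S$ and each of its derivatives are bounded uniformly in $N$. Also, $S$ is concave and $S(0)=0$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $M$, $D$, $\varepsilon$ and the other parameters fixed in each statement, and never on $N$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. A random quantity is $O_*(\alpha)$ if its $L^p$ norm is at most $C_p\alpha$ for every finite $p$.

We use two standard estimates. For martingale differences $m_j$ and $p\ge2$, Burkholder's inequality [14] and Minkowski's inequality give

$$
\Big\|\sum_j m_j\Big\|_p\le C_p\Big(\sum_j\|m_j\|_p^2\Big)^{1/2}. \tag{6}
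$$

For a uniformly distributed unit vector $\omega$ and a fixed symmetric matrix $Y$,

$$
\omega'Y\omega=\frac{\operatorname{tr}Y}{N}+O_*\Big(\frac{\|Y\|_F}{N}\Big). \tag{7}
$$

To see (7), take $Y$ diagonal and traceless, and write $\omega=g/\|g\|$ with $g$ standard Gaussian. Then $N\omega'Y\omega=E[\sum_iY_{ii}(g_i^2-1)\mid\omega]$, and Jensen's inequality and (6) apply.

## III. Main Results

Each time step has two parts: a new system matrix is revealed, and a control is applied. We construct one quadratic form whose change can be bounded from both sides in each part. The first lemma treats the control.

**Lemma 5.** Let $P>0$, $H=B'PB$ and $\mathcal G(P)=P-(1-\varepsilon)PBH^{-1}B'P$. Then

$$
\min_uE\big[(z+\gamma Bu)'P(z+\gamma Bu)\big]=z'\mathcal G(P)z,
$$

with minimizer $u=-\frac{\mu}{\mu^2+\sigma^2}H^{-1}B'Pz$. Moreover,

$$
c_-(P)\,(P^{-1}+BB')^{-1}\le\mathcal G(P)\le c_+(P)\,(P^{-1}+BB')^{-1},
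$$

where $c_-(P)=\min\{1,\varepsilon(1+\lambda_{\min}(H))\}$ and $c_+(P)=\max\{1,\varepsilon(1+\lambda_{\max}(H))\}$.

**Proof.** The first claim follows by completing the square, as in [1]. Let $\Pi$ project orthogonally onto the range of $P^{1/2}B$. Multiplied by $P^{-1/2}$ on both sides, the matrices $\mathcal G(P)$ and $(P^{-1}+BB')^{-1}$ become

$$
I-(1-\varepsilon)\Pi\qquad\text{and}\qquad(I+P^{1/2}BB'P^{1/2})^{-1}.
$$

Both equal the identity on $\ker\Pi$. On the range of $\Pi$, the first is $\varepsilon I$ and the second has eigenvalues $1/(1+\lambda_i(H))$. ∎

**Remark 6.** Our plants need not have the uniform controllability and exponential dichotomy assumed in [1], but the determinant argument of [1] still applies. Set $Q_n=I$ and $Q_t=A(t)'\mathcal G(Q_{t+1})A(t)$. Every controller, even with infinite preview, has $E_\gamma\|x(n)\|^2\ge x(0)'Q_0x(0)$. By eigenvalue interlacing, $\det(V'\mathcal G(Q)V)\ge\varepsilon^M\det(V'QV)$ for each $N\times k$ matrix $V$. Hence

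$$
\|Q_0\|^k\ge\varepsilon^{Mn}\big\|(A(n-1)\cdots A(0))^{\wedge k}\big\|^2,
$$

and stabilization requires $\max_k\rho_k<1$.

The next lemma is the averaging estimate behind the rest of the paper.

**Lemma 7.** Let $\Xi$ be a random symmetric matrix whose law is invariant under orthogonal conjugation. Suppose that $\|\Xi\|_F\le C_0$, $|\operatorname{tr}\Xi|\le C_0$ and $I+\Xi\ge I/C_0$, where $C_0\ge1$. For a fixed matrix $0\le Z\le I$, put $\tau=\operatorname{tr}Z/N$ and $T=T(Z)=\Xi(I+Z\Xi)^{-1}$. Then $y'Tz=O_*(1/N)$ for fixed unit vectors $y,z$, and in operator norm

$$
ET=\frac1NE\big[\operatorname{tr}\Xi(I+\tau\Xi)^{-1}\big]\,I+O(N^{-3/2}).
$$

**Proof.** Condition on the eigenvalues of $\Xi$, and take its eigenvectors to be the columns of a Haar orthogonal matrix. Since $I+Z^{1/2}\Xi Z^{1/2}\ge I/C_0$, the matrix

$$
J=(I+Z\Xi)^{-1}=I-Z^{1/2}(I+Z^{1/2}\Xi Z^{1/2})^{-1}Z^{1/2}\Xi
$$

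has bounded norm. Also $T=\Xi J=J'\Xi$, so $\|T\|_F\le C$ and $\|Tz\|\le C\|\Xi z\|$. Direct multiplication gives

$$
T(Z_2)=T(Z_1)-T(Z_1)(Z_2-Z_1)T(Z_2). \tag{8}
$$

Taking $Z_1=0$ shows that $|y'Tz|\le|y'\Xi z|+C\|\Xi y\|\|\Xi z\|$. Both terms are $O_*(1/N)$, by (7) applied to $\Xi$ and $\Xi^2$, and polarization. This proves the first claim.

For the mean, take $Z$ diagonal. Invariance under sign changes of coordinates shows that $ET$ is diagonal. Fix $i\ne j$. Let $\tilde Z$ be $Z$ with its $i$th and $j$th diagonal entries set to zero, and let $\tilde T=T(\tilde Z)$. Exchanging the two coordinates gives $E\tilde T_{ii}=E\tilde T_{jj}$. By (8) and the first claim,

$$
T_{ii}-\tilde T_{ii}=-\sum_{k\in\{i,j\}}\tilde T_{ik}Z_{kk}T_{ki}=O_*(N^{-2}),
$$

and likewise for $j$. Hence $ET=N^{-1}(E\operatorname{tr}T)I+O(N^{-2})$.

It remains to find the trace. Put $T_0=T(\tau I)$ and $R=Z-\tau I$. Using (8) twice,

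$$
T=T_0-T_0RT_0+T_0RT_0RT.
$$

The trace of the second term has mean zero, because $ET_0^2$ is a multiple of $I$ and $\operatorname{tr}R=0$. The trace of the third is at most $C\|T_0RT_0\|_F$ in absolute value. Let $(t_i,o_i)$ be the eigenpairs of $T_0$. Since $\|R\|_F^2\le N$, (7) and polarization give

$$
E\|T_0RT_0\|_F^2=\sum_{i,j}t_i^2t_j^2\,E(o_i'Ro_j)^2\le C/N.
$$

Thus $E\operatorname{tr}T=\operatorname{tr}T_0+O(N^{-1/2})$. Averaging over the eigenvalues finishes the proof. ∎

As a first application, we identify $S$ with the partial sums of the Lyapunov spectrum.

**Lemma 8.** Under Assumption 1, for $0\le k<N$,

$$
\frac2M\Lambda_{k+1}=S\Big(\frac{k+1}N\Big)-S\Big(\frac kN\Big)+O(N^{-3/2}).
$$

**Proof.** Take $\Xi=A'A-I$ and $Z_v=\Pi_k+v(\Pi_{k+1}-\Pi_k)$. The derivative of $E\log\det(I+Z_v\Xi)$ in $v$ is the $(k+1)$th diagonal entry of $ET(Z_v)$. By Lemma 7 it equals $\frac MNS'(\frac{k+v}N)+O(N^{-3/2})$. Integrate over $0\le v\le1$ and use (4). ∎

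We now compute the effect of revealing one system matrix. Define

$$
F(q,\kappa)=S'(\kappa)-\frac1{q+1-\kappa},\qquad G(q,\kappa)=\frac{1-\kappa}{q+1-\kappa}.
$$

Both functions are bounded and Lipschitz when $0\le\kappa\le1$ and $q$ stays away from zero.

**Lemma 9.** Let $A$ satisfy Assumption 1. Fix matrices $W\ge0$ and $Y\ge0$ with $Y\neq0$, and numbers $1/C_0\le q\le C_0$ and $|f|\le C_0$. Put $q_+=qe^{fM/N}$, $W_+=AWA'+BB'$, and

$$
\kappa=\frac1N\operatorname{tr}\big[W(qI+W)^{-1}\big],\qquad
r(Y)=\frac{\operatorname{tr}[A'(q_+I+W_+)^{-1}AY]}{\operatorname{tr}[(qI+W)^{-1}Y]}.
$$

Define $\kappa_+$ from $(q_+,W_+)$ in the same way as $\kappa$. The following hold uniformly in $W$ and $Y$.

1. We have $1/C\le r(Y)\le C$ and $r(Y)=1+O_*(1/N)$.
2. For some $\theta\in[0,1]$, both $E\,r(Y)-1$ and $E\log r(Y)$ equal $\frac MN\theta\,(F(q,\kappa)-f)+O(N^{-3/2})$.
3. We have $\kappa_+=r(W)\kappa+\frac MNG(q,\kappa)+O_*(N^{-3/2})$, where $r(0):=1$.

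**Proof.** First let $f=0$. Put

$$
Z=q(qI+W)^{-1},\qquad \Xi=A^{-1}(I+BB'/q)(A')^{-1}-I.
$$

The matrix $\Xi$ is $(A'A)^{-1}-I$ plus a bounded positive semidefinite matrix of rank $M$. By the right invariance of $A$, it satisfies the hypotheses of Lemma 7. Here $\tau=1-\kappa$, and

$$
qA'(qI+W_+)^{-1}A=(Z^{-1}+\Xi)^{-1}=Z-ZTZ.
$$

This matrix lies between $Z/C$ and $CZ$, because $I/C\le I+\Xi\le CI$. Furthermore,

$$
r(Y)=1-\frac{\operatorname{tr}(T\,ZYZ)}{\operatorname{tr}(ZY)},\qquad \theta:=\frac{\operatorname{tr}(ZYZ)}{\operatorname{tr}(ZY)}\in[0,1].
$$

Diagonalizing $ZYZ$ and applying Lemma 7 gives part 1, together with

$$
E\,r(Y)=1-\frac\theta NEg'(\tau)+O(N^{-3/2}),\qquad g(\tau):=\log\det(I+\tau\Xi).
$$

To evaluate $g'$, let $\Omega_\tau=I+(1-\tau)(AA'-I)$. Then

$$
g(\tau)=\log\det\Omega_\tau+\log\det\Big(I_M+\frac\tau qB'\Omega_\tau^{-1}B\Big)-\log\det AA'.
$$

The matrix $B'\Omega_\tau^{-1}B-I_M$ and its derivative in $\tau$ have norm at most $C\|(AA'-I)B\|_F$. Left invariance gives

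$$
E\|(AA'-I)B\|_F^2=\frac MNE\|AA'-I\|_F^2\le \frac CN.
$$

Therefore

$$
Eg'(\tau)=-MS'(\kappa)+\frac M{q+\tau}+O(N^{-1/2})=-MF(q,\kappa)+O(N^{-1/2}).
$$

Since $\log r=r-1+O((r-1)^2)$, part 2 follows.

For general $f$, first replace $q$ by $q_+$. This multiplies $\operatorname{tr}[(qI+W)^{-1}Y]$ by $1-\frac MNf\theta+O(N^{-2})$, and changes $\theta$ and $\kappa$ by $O(1/N)$. The case $f=0$ at $q_+$ then gives parts 1 and 2.

For part 3, let $H=B'(q_+I+AWA')^{-1}B$. Splitting $W_+$ into its two terms gives

$$
\kappa_+=r(W)\kappa+\frac1N\operatorname{tr}\big[H(I_M+H)^{-1}\big]. \tag{9}
$$

In particular $\kappa_+=\kappa+O_*(1/N)$. Since $BB'$ has rank $M$,

$$
\frac1N\operatorname{tr}(q_+I+AWA')^{-1}=\frac{1-\kappa_+}{q_+}+O(1/N)=\frac{1-\kappa}q+O_*(1/N).
$$

The matrix $(q_+I+AWA')^{-1}$ has a conjugation invariant law and Frobenius norm at most $C\sqrt N$. By (7) and polarization, $H=\frac{1-\kappa}qI_M+O_*(N^{-1/2})$. Substituting in (9) proves part 3. ∎

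Lemma 9 suggests varying $q$ with the horizon so that the drift in part 2 vanishes. In the time variable $s=Mj/N$, where $j$ is the horizon, this leads to

$$
\dot\kappa=G(q,\kappa),\qquad \dot q=qF(q,\kappa),\qquad \kappa(0)=0,\quad q(0)=\frac\varepsilon{1-\varepsilon}. \tag{10}
$$

These equations can be integrated. Put

$$
\rho(\kappa)=\varepsilon e^{S(\kappa)},\qquad \psi(\kappa)=\rho(\kappa)+(1-\kappa)S'(\kappa)-1.
$$

Differentiation shows that, while $\kappa<1$, the solution of (10) is given by

$$
\dot\kappa=1-\rho(\kappa),\qquad q=\frac{(1-\kappa)\rho(\kappa)}{1-\rho(\kappa)},\qquad F(q,\kappa)=\frac{\psi(\kappa)}{1-\kappa}. \tag{11}
$$

Suppose that $\rho\le1-2b$ on $[0,1]$ for a fixed $b>0$. Then $\psi(1)<0$, and we define

$$
\kappa^*=\min\{\kappa\ge0:\psi(\kappa)\le0\},\qquad s^*=\int_0^{\kappa^*}\frac{d\kappa}{1-\rho(\kappa)}. \tag{12}
$$

Thus $\kappa(s^*)=\kappa^*$ and $s^*\le1/(2b)$.

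Wherever $\psi\ge-b$, we have $(1-\kappa)S'\ge b$. At such points $1-\kappa\ge1/C$, and

$$
\psi'=-(1-\rho)S'+(1-\kappa)S''\le-2b^2.
$$

Since $2b^2\le b$, it follows that

$$
\psi(\kappa)\ge2b^2(\kappa^*-\kappa)\ \text{ for }\kappa<\kappa^*,\qquad
\psi(\kappa)\le-2b^2(\kappa-\kappa^*)\ \text{ for }\kappa\ge\kappa^*. \tag{13}
$$

It also follows that $\kappa^*\le1-1/C$. Hence, for large $N$, we have $1/C\le q(s)\le C$ on $0\le s\le s^*+M/N$.

We can now define the quadratic form. Starting from $\Phi_0(t)=I$ and $W_0(t)=0$, let

$$
\Phi_{j+1}(t)=A(t+j)\Phi_j(t),\qquad W_{j+1}(t)=A(t+j)W_j(t)A(t+j)'+BB'.
$$

For an integer $0\le L\le Ns^*/M+1$, write $q_j=q(Mj/N)$ for $j\le L$, and set

$$
P(t)=\Phi_L(t)'\big(q_LI+W_L(t)\big)^{-1}\Phi_L(t). \tag{14}
$$

This matrix depends only on $A(t),\dots,A(t+L-1)$.

**Lemma 10.** Suppose that Assumption 1 holds, $\rho\le1-2b$ on $[0,1]$, and $N$ is large. For $j\le L$, put

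$$
e_j(t)=\frac1N\operatorname{tr}\big[W_j(t)(q_jI+W_j(t))^{-1}\big]-\kappa(Mj/N).
$$

Then $e_j(t)=O_*(N^{-1/2})$. For every fixed unit vector $y$, also $\log(q_0\,y'P(t)y)=O_*(N^{-1/2})$.

**Proof.** We omit $t$. For $j<L$, apply Lemma 9 conditionally on the first $j$ matrices, with $W=W_j$, $q=q_j$ and $q_+=q_{j+1}$. By (10), $f=F(q_j,\kappa(Mj/N))+O(1/N)$. The drift in part 2 is therefore at most

$$
\frac CN|e_j|+CN^{-3/2} \tag{15}
$$

in absolute value.

By part 3 and (10), $e_{j+1}-e_j=m_j+d_j$, where the $m_j$ are martingale differences and

$$
\|m_j\|_p\le \frac{C_p}N,\qquad \|d_j\|_p\le\frac{C}N\|e_j\|_p+C_pN^{-3/2}.
$$

Since $e_0=0$ and $L\le CN$, (6) gives

$$
\|e_j\|_p\le C_pN^{-1/2}+\frac CN\sum_{i<j}\|e_i\|_p.
$$

Gronwall's inequality proves the first claim.

Next take $Y_j=\Phi_jyy'\Phi_j'$ at step $j$. The ratios telescope, so that

$$
\log(q_0\,y'Py)=\sum_{j<L}\log r(Y_j).
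$$

The conditional means sum to $O_*(N^{-1/2})$, by (15) and the first claim. The centered terms sum to $O_*(N^{-1/2})$, by part 1 of Lemma 9 and (6). ∎

The following is our main result.

**Theorem 11.** Fix $M$, $D$, the channel, $\bar\rho<1$ and $0<\eta<1/2$. There is an $N_0$ such that the following holds whenever $N\ge N_0$, the plant satisfies Assumption 1, and $\max_k\rho_k\le\bar\rho$. Let $L^*$ be given by (2).

1. If $L\ge L^*+N^{1/2+\eta}$, some linear state feedback with preview $L$ is stabilizing.
2. If $0\le L\le L^*-N^{1/2+\eta}$, then for every controller with preview $L$ and every $x(0)\ne0$, almost every plant satisfies
$$
\liminf_{t\to\infty}\frac1t\log E_\gamma\|x(t)\|^2>0.
$$

**Proof.** *Step 1: the formula.* By Lemma 8,

$$
\rho_k=\rho(k/N)+O(N^{-1/2}),\qquad \rho_k+\frac2M(N-k)\Lambda_{k+1}-1=\psi(k/N)+O(N^{-1/2}).
$$

For large $N$, we therefore have $\rho\le\bar\rho+O(N^{-1/2})\le1-2b$, where $b=(1-\bar\rho)/4$. By (13), $k^*$ exists and $k^*/N=\kappa^*+O(N^{-1/2})$. Comparing the sum in (2) with the integral in (12) gives

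$$
L^*=Ns^*/M+O(\sqrt N). \tag{16}
$$

*Step 2: an auxiliary problem.* Let $\delta=N^{-1/2+\eta/2}$. Upper signs will refer to part 1 and lower signs to part 2. Define

$$
\hat A(t)=e^{\pm\delta/N}A(t),\qquad \frac{\hat\varepsilon}{1-\hat\varepsilon}=e^{\pm\delta}\frac\varepsilon{1-\varepsilon}.
$$

The state $\hat x(t)=e^{\pm\delta t/N}x(t)$ obeys (3) with matrices $\hat A(t)$, input $e^{\pm\delta(t+1)/N}u(t)$ and the original channel. The number $\hat\varepsilon$ is used only to construct the quadratic form.

The new matrices satisfy Assumption 1 with $2D+2$ in place of $D$. Each singular value moves by $O(\delta/N)$, so $S$, $S'$, $\rho$ and $\psi$ move uniformly by $O(\delta)$. The bound $\rho\le1-2b$ persists for large $N$, and (13) shows that the new value of (12) is $\hat s^*=s^*+O(\delta)$.

Take $\hat L=\lceil N\hat s^*/M\rceil$ in part 1, and $\hat L=\lfloor N\hat s^*/M\rfloor$ in part 2. By (16), $\hat L=L^*+O(N\delta)$. For large $N$ this gives $\hat L\le L$ in part 1. In part 2 it gives $\hat L\ge L$ and $\hat s^*>0$. In both parts it suffices to treat preview $\hat L$.

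From now on write $L$ for $\hat L$, and build (10)–(14) from $\hat A$ and $\hat\varepsilon$. The factors $c_\pm$ of Lemma 5 still use the true $\varepsilon$. By (11) and (13),

$$
\pm F\big(q_L,\kappa(ML/N)\big)\le0. \tag{17}
$$

*Step 3: splitting a time step.* In part 1 use the feedback

$$
u(t)=-\frac\mu{\mu^2+\sigma^2}\big(B'P(t+1)B\big)^{-1}B'P(t+1)A(t)x(t), \tag{18}
$$

which has preview $L$. Let $X(t)$ be the sum of $E_\gamma[\hat x(t)\hat x(t)']$ over an orthonormal basis of initial states.

In part 2 let $X(t)=E_\gamma[\hat x(t)\hat x(t)']$ for the given controller and initial state. Lemma 5 gives $E_\gamma\|\hat x(t+1)\|^2\ge\varepsilon E_\gamma\|\hat A(t)\hat x(t)\|^2$. So the second moment never vanishes, and if it becomes infinite it stays infinite. In that case the conclusion is immediate, and we stop the martingale below at that time.

In either part, $X(t)$ and $P(t)$ are measurable with respect to $\mathcal F_t=\sigma(A(0),\dots,A(t+L-1))$. This is where the restriction on preview enters. Put

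$$
\tilde P(t)=\Phi_{L+1}(t)'\big(q_LI+W_{L+1}(t)\big)^{-1}\Phi_{L+1}(t),
$$

$$
v(t)=\operatorname{tr}[P(t)X(t)],\qquad r_t=\frac{\operatorname{tr}[\tilde P(t)X(t)]}{v(t)}.
$$

We have $\Phi_{L+1}(t)=\Phi_L(t+1)\hat A(t)$ and $W_{L+1}(t)=W_L(t+1)+\Phi_L(t+1)BB'\Phi_L(t+1)'$. Consequently

$$
\tilde P(t)=\hat A(t)'\big(P(t+1)^{-1}+BB'\big)^{-1}\hat A(t).
$$

The gain $\gamma(t)$ is independent of the plant, $x(t)$ and $u(t)$. Lemma 5 therefore yields

$$
\pm\log\frac{v(t+1)}{v(t)}\le\pm\log r_t+\big|\log c_\pm(P(t+1))\big|. \tag{19}
$$

*Step 4: the revealed matrix.* The matrix $\hat A(t+L)$ is independent of $\mathcal F_t$. Apply Lemma 9 with $f=0$, $q=q_L$, $W=W_L(t)$ and $Y=\Phi_L(t)X(t)\Phi_L(t)'$. By (17),

$$
\pm E[\log r_t\mid\mathcal F_t]\le\frac CN|e_L(t)|+CN^{-3/2}.
$$

The variables $\log r_t$ are bounded, so their centered time averages tend to zero almost surely. The sequence $e_L(t)$ is stationary and ergodic, with $E|e_L(t)|\le CN^{-1/2}$ by Lemma 10. Hence, almost surely,

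$$
\limsup_{n\to\infty}\ \pm\frac1n\sum_{t<n}\log r_t\le CN^{-3/2}. \tag{20}
$$

*Step 5: the control.* Let $H=B'P(t)B$. Apply Lemma 10 to the columns of $B$ and to their normalized pairwise sums. Polarization and Markov's inequality with $p=6/\eta$ give

$$
\Pr\big(\|q_0H-I_M\|>\delta/2\big)\le C(\delta\sqrt N)^{-p}=CN^{-3}.
$$

Outside this event, $e^{-\delta}I_M\le q_0H\le e^\delta I_M$. Since $q_0=e^{\pm\delta}\varepsilon/(1-\varepsilon)$, this gives $c_\pm(P(t))=1$.

In all cases $\varepsilon\le c_-\le1\le c_+\le1+\operatorname{tr}H$, and $\|\log(1+\operatorname{tr}H)\|_2\le C$ by Lemma 10. The Cauchy–Schwarz inequality now gives

$$
E\big|\log c_\pm(P(t))\big|\le CN^{-3/2}. \tag{21}
$$

*Step 6: conclusion.* Sum (19), and use (20), (21) and the ergodic theorem. For fixed $N$, the matrices $P(t)$ and $P(t)^{-1}$ are bounded uniformly in $t$. Thus, almost surely,

$$
\limsup_{t\to\infty}\ \pm\frac1t\log\operatorname{tr}X(t)\le CN^{-3/2}.
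$$

Passing from $\hat x$ back to $x$ changes the growth rate by $\mp2\delta/N$, and $2\delta/N>CN^{-3/2}$ for large $N$. This proves part 2. In part 1, linearity gives

$$
E_\gamma\|x(t)\|^2\le e^{-2\delta t/N}\operatorname{tr}X(t)\,\|x(0)\|^2,
$$

so (18) is stabilizing. ∎

**Remark 12.** The quantity $N\kappa$ can be read as the effective number of state directions that the visible inputs already cover. By (11), covering one more direction when $k$ are covered takes $1/(M(1-\rho_k))$ further steps of preview. The other $N-k$ directions are handled as new matrices are revealed. This becomes possible once their growth rate $2\Lambda_{k+1}$ falls below $M(1-\rho_k)/(N-k)$, which is the definition of $k^*$. Some assumption of unpredictability is essential, since a known time invariant plant needs no preview.

Our second theorem describes the approach to the limit of [1].

**Theorem 13.** Consider plants of dimension $N\to\infty$ that satisfy Assumption 1 with fixed $M$ and $D$. Suppose that their functions (5) converge pointwise, and write $S$ for the limit. Then $N\Lambda_{\lceil\kappa N\rceil}\to\frac M2S'(\kappa)$ for $0<\kappa\le1$. If the margin $d=-\log\varepsilon-\max S$ is positive, then

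$$
\lim_{N\to\infty}\frac{L_{\min}}N=\frac{s^*}M,
$$

with $s^*$ given by (12). In addition:

1. If $\varepsilon+S'(0)<1$, then $L_{\min}=0$ for large $N$. If $\varepsilon+S'(0)>1$, then $s^*>0$.
2. If $S'(1)>0$, then as the channel varies so that $d\downarrow0$,
$$
s^*=\frac{\log(1/d)}{2S'(1)}+O(1).
$$
3. If $S'(0)>0>S'(1)$ and $S'(\kappa_0)=0$, then as $d\downarrow0$,
$$
s^*\sim\frac\pi{\sqrt{2|S''(\kappa_0)|\,d}}.
$$

**Proof.** The uniform derivative bounds give convergence with all derivatives. The two limits then follow from Lemma 8, Theorem 11, (13) and (16).

For part 1, note that $\psi(0)=\varepsilon+S'(0)-1$. If this is positive, then $\kappa^*>0$. If it is negative, Step 2 above gives $\hat L=0$ for large $N$.

For part 2, $S$ is largest at $1$. Taylor expansion gives

$$
\psi(1-y)=\tfrac12\big(S'(1)^2+|S''(1)|\big)y^2-d+O(y^3+dy+d^2).
$$

So $1-\kappa^*$ is of exact order $\sqrt d$. For $y\ge1-\kappa^*$ we then have $1-\rho(1-y)=S'(1)y+O(y^2)$. Integrating in (12) proves the claim.

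For part 3, the prelimit functions satisfy

$$
-S''(\kappa)=\frac1ME\sum_i\frac{(a_i^2-1)^2}{(1+\kappa(a_i^2-1))^2}.
$$

Any two values of this expression are within a bounded factor of each other. As the limiting $S'$ is not constant, the limiting $S''$ is negative everywhere. Now

$$
\psi(\kappa_0-y)=(1-\kappa_0)|S''(\kappa_0)|y-d+O(y^2+d^2),
$$

so $0<\kappa_0-\kappa^*=O(d)$. Also,

$$
1-\rho(\kappa_0-y)=\big(d+\tfrac12|S''(\kappa_0)|y^2\big)\big(1+O(y+d)\big),
$$

and the left side is at least a constant multiple of $d+y^2$. Substitute $y=\sqrt d\,z$ in (12). By dominated convergence,

$$
\sqrt d\,s^*\to\int_0^\infty\frac{dz}{1+\frac12|S''(\kappa_0)|z^2}=\frac\pi{\sqrt{2|S''(\kappa_0)|}}.\qquad ∎
$$

## IV. Examples

We evaluate Theorem 13 for a single input and an erasure channel. Below, $U$ and $V$ are independent Haar orthogonal matrices, and $\alpha=\lim L_{\min}/N$. The numerical values come from the formulas, not from simulation.

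### A. Example 1

Let $A=e^{h/N}U$ with $h>0$. All exponents equal $h/N$, and the limiting function is $S(\kappa)=2h\kappa$. The condition of [1] is $2h<-\log\varepsilon$.

If $2h<1-\varepsilon$, no preview is needed for large $N$. If $1-\varepsilon<2h<-\log\varepsilon$, let $\rho^*\in(\varepsilon,1)$ solve $\rho^*-1-\log\rho^*=-\log\varepsilon-2h$. Then

$$
\alpha=\frac1{2h}\log\frac{\rho^*(1-\varepsilon)}{\varepsilon(1-\rho^*)}.
$$

The same requirement occurs under the standing assumptions of [1]. Let $B$ be the first coordinate vector. In every period of $n$ steps, replace $N$ consecutive matrices by $e^{h/N}$ times the cyclic shift. The resulting plant is uniformly controllable and uniformly antistable, with the same exponents. Only $O(N)$ terms of (19) per period are affected, and each is bounded in terms of $N$. Both conclusions of Theorem 11 therefore persist when $n$ is large enough.

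### B. Example 2

Let $A=U\operatorname{diag}(a,1,\dots,1)V$ with $a>1$. Then $S(\kappa)=\log(1+(a^2-1)\kappa)$, and the exponents are positive with sum $\log a$. For $\varepsilon a^2<1$, the equation $\psi=0$ gives $\rho=1-\sqrt{1-\varepsilon a^2}$. Hence

$$
\alpha=\frac1{\varepsilon(a^2-1)}\max\Big\{0,\ \log\frac{1-\varepsilon}{\sqrt{1-\varepsilon a^2}}\Big\}.
$$

Take $h=\log a=1/2$. The two examples then share the critical delivery probability $1-e^{-1}\approx0.632$ given by [1], but they need different previews.

| Delivery probability $1-\varepsilon$ | 0.90 | 0.70 | 0.64 |
|---|---|---|---|
| $\alpha$ in Example 1 | 0.13 | 0.80 | 2.00 |
| $\alpha$ in Example 2 | 0.31 | 0.95 | 2.39 |

### C. Example 3

Let one singular value be $a\ge2$, and let all the others be $e^{-(a^2-3)/(2N)}$. The limiting function is

$$
S(\kappa)=\log(1+(a^2-1)\kappa)-(a^2-3)\kappa.
$$

The sum of the positive exponents converges to

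$$
\frac12\log\frac{a^2-1}{a^2-3}-\frac1{a^2-1},
$$

which is arbitrarily small for large $a$. Nevertheless $S'(0)=2$, so $\alpha>0$ for every channel with positive margin. A plant can thus meet the limitation of [1] by a wide margin and still need a preview proportional to its dimension. Since $S'(1)<0$, part 3 of Theorem 13 applies.

## V. Conclusions

For large isotropic plants with bounded total distortion and a fixed number of inputs, we have determined the preview needed for mean square stabilization over an uncertain channel. Away from the critical case, the sum of the positive Lyapunov exponents decides whether stabilization is possible. The partial sums of the exponents decide, through (2), how far ahead the controller must see. A receding horizon linear feedback attains this preview up to $N^{1/2+\eta}$ steps, and nonlinear feedback cannot improve on it by more than that order. The results do not give the exact preview in a fixed small dimension, the true width of the transition, or the answer for plants that are not isotropic.
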